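\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[margin=1.2in]{geometry}

\title{Projections along the data need not determine\\ a distribution, even in the plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{prop}{Proposition}[section]
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lemmaA}{Lemma}
\renewcommand{\thelemmaA}{A.\arabic{lemmaA}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\nn}[1]{\|#1\|_*}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\re}{Re}

\begin{document}
\maketitle

\begin{abstract}
The projected Baringhaus--Franz (pBF) criterion compares two distributions $F$ and $G$ on a Hilbert space through their projections along directions drawn from $(F+G)/2$. In this article, we ask in which dimensions these directions can tell any two distributions apart. We show that they can do so only in dimension one. We construct a random vector $X$ in the plane such that the laws of $X$ and $-X$ are mutually singular, although $\langle X,f\rangle$ is symmetrically distributed for every $f$ in the support of $X$. In particular, there is a non-zero finite signed measure on $\R^2$ whose Fourier transform vanishes on every line spanned by a point of its support. In $\R^3$, we give a second example, which lives on an explicit sequence of lines and has all logarithmic moments. These examples disprove the characterization property claimed for the pBF criterion. For equal sample sizes, the power of the pBF permutation test converges to its level. This holds in both examples for every bounded kernel, and in the second also for the logarithmic kernel. Neither example has a moment of positive order, so the version of the criterion that needs a finite mean is not covered.
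\end{abstract}

\section{Introduction}

Suppose that we observe independent samples from two distributions $F$ and $G$ on a real separable Hilbert space $\Hs$ and want to test whether $F=G$. Let $F^f$ and $G^f$ denote the laws of $\langle X,f\rangle$ and $\langle Y,f\rangle$, where $X\sim F$ and $Y\sim G$. By the Cram\'er--Wold theorem, it is enough to compare these univariate laws, and many tests average such a comparison over random directions $f$. The directions may be uniform on a sphere \citep{BF04,KBW20}, Gaussian \citep{CFR07} or drawn from a Gaussian mixture \citep{NS26}. \citet{Ban23} proposed to draw them from $(F+G)/2$, so that the observations themselves serve as the directions. The resulting pBF test needs no reference measure, and it performed well in the numerical studies of that article. Its consistency is deduced from Theorem 2.2 there, which states that $F=G$ whenever $F^f=G^f$ for almost all of these directions. However, the proof passes from the equality of the laws of several projections to the equality of the laws of their linear combinations. This step requires joint distributions, which are not given.

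There is a large literature on the sets of directions that determine a distribution \citep{Ren52,BMR97,CFR07,BL09}; see \citet{Cho26} for recent quantitative results. In the counterexamples of that literature, the directions are prescribed and the distributions are free to put their mass elsewhere. Restrictions on both the support and the directions are studied in the theory of Heisenberg uniqueness pairs \citep{HM11}. In the formulation of \citet{GJ20}, $(S,\Lambda)$ is such a pair if no non-zero finite signed measure on $S$ has a Fourier transform vanishing on $\Lambda$. They proved that a quadric and two generic hyperplanes form one. The pBF criterion leads to the diagonal case, where $S=\Lambda$ is a cone. Here any mass that is added to match one projection creates a new projection to be matched. We are not aware of an earlier treatment of this problem for general cones in $\R^d$.

In this article, we determine the dimensions in which the directions of the data always suffice. Section 2 states the answer: they fail in every dimension greater than one. Section 3 reduces the problem to a family of infinite linear systems and describes two ways of solving them, one in $\R^3$ and one in the plane. In Section 4, we show that, for equal sample sizes and bounded or logarithmic kernels, there are fixed alternatives against which the pBF test has trivial limiting power. Section 5 discusses what remains open. The proofs are collected in the Appendix.

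\section{Blind pairs of distributions}

Let $\nu=(F+G)/2$, and let $T$ be a non-negative measure of difference between univariate laws that vanishes only for equal laws. \citet{Ban23} considers
$$\zeta(F,G)=\int_{\Hs}T(F^f,G^f)\,d\nu(f).$$
The pBF criterion $\zeta_\phi$ is obtained from the choice of \citet{BF10},
$$T_\phi(\mathcal L_1,\mathcal L_2)=2\E\,\phi(|U-V|^2)-\E\,\phi(|U-U'|^2)-\E\,\phi(|V-V'|^2),$$
where $U,U'\sim\mathcal L_1$ and $V,V'\sim\mathcal L_2$ are independent. The kernel $\phi:[0,\infty)\to[0,\infty)$ is continuous, vanishes at $0$, and has a non-constant completely monotone derivative. The choices $\sqrt z/2$, $1-e^{-z/2}$ and $\log(1+z)$ give the pBF-L2, pBF-exp and pBF-log tests. If $\phi$ is bounded, $\zeta_\phi$ is defined for all $F$ and $G$.

We call $(F,G)$ a \emph{blind pair} if $F\ne G$, but $F^f=G^f$ for every $f\in\supp\nu$. The set $\{f:F^f=G^f\}$ is stable under scalar multiplication, and it is closed because characteristic functions are continuous. So, whichever $T$ is used, the blind pairs in the domain of $\zeta$ are exactly the pairs with $F\neq G$ and $\zeta(F,G)=0$. We first record some elementary obstructions, which explain why simple examples do not exist.

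\begin{prop}\label{necessary}
Let $(F,G)$ be a blind pair on $\Hs$.
\begin{itemize}
\item[(a)] The support of $\nu$ is unbounded.
\item[(b)] If $\Hs=\R^d$, let $\mathcal D$ be the closure, in projective space, of the set of lines spanned by the non-zero points of $\supp\nu$. Then $\mathcal D$ is infinite.
\item[(c)] If $\Hs=\R^2$, the line perpendicular to any accumulation point of $\mathcal D$ belongs to $\mathcal D$.
\end{itemize}
\end{prop}

For instance, planar data confined to a sector at the origin of angle less than $\pi/2$ are always distinguished, however heavy their tails are. Our main result shows that blind pairs exist in the plane nevertheless.

\begin{thm}\label{plane}
There is a random vector $X$ in $\R^2$ such that the laws $F$ of $X$ and $G$ of $-X$ are mutually singular and form a blind pair.
\end{thm}

Since $F$ and $G$ are mutually singular, their total variation distance is as large as possible. Yet $\zeta_\phi(F,G)=0$ for every bounded $\phi$. Thus Theorem 2.2 and Proposition 2.1(b) of \citet{Ban23} are false as stated. Embedding the plane in $\Hs$, and using Proposition \ref{necessary}(b) for the line, we get the following.

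\begin{cor}
A separable Hilbert space carries a blind pair if and only if its dimension is at least two.
\end{cor}

The proof of Theorem \ref{plane} is inductive and gives no bound on the tails of $X$. With one more dimension, we can write down the directions and also meet the moment requirement of the pBF-log test.

\begin{thm}\label{space}
Let $\epsilon=2^{-q}$, where $q$ is a sufficiently large odd integer. There is a random vector $X$ in $\R^3$, concentrated on the lines spanned by
$$(1,\epsilon^n,2\epsilon^n),\qquad(2\epsilon^n,1,\epsilon^n),\qquad(\epsilon^n,2\epsilon^n,1),\qquad n\geq1,$$
such that the laws of $X$ and $-X$ are mutually singular and form a blind pair, and $\E\log^k(1+\|X\|)<\infty$ for all $k\geq1$.
\end{thm}

\section{Construction of blind pairs}

We separate the radial and angular variables by the Mellin transform. This is a familiar device for projections, closely related to the use of homogeneous measures in \citet{BL09}. For real $s\neq0$, let $[s]$ denote the function
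$$[s](t)=\sgn(s)\,|s|^{it},\qquad t\in\R,$$
and let $[0]=0$. Note that $[ss']=[s][s']$. We write $\hat g(t)=\int e^{its}g(s)\,ds$.

\begin{prop}\label{mellin}
Let $v_1,v_2,\ldots\in\R^d$ be pairwise linearly independent. Let $g_1,g_2,\ldots$ be complex functions on $\R$ with $0<\sum_j\|g_j\|_{L_1}<\infty$, such that each $\hat g_j$ vanishes on $(-\infty,0]$ and
\begin{equation}\label{system}
\sum_j[\langle v_k,v_j\rangle]\,\hat g_j=0\qquad\text{for every }k.
\end{equation}
Then the normalized positive and negative parts of
$$\mu=\sum_j\int_\R\big(\delta_{e^sv_j}-\delta_{-e^sv_j}\big)\re g_j(s)\,ds$$
form a blind pair. They are mutually singular, and each is the image of the other under $x\mapsto-x$.
\end{prop}

So we need one sequence of vectors for which the matrix $([\langle v_k,v_j\rangle](t))$ has a summable null vector for all $t$ in an interval, with enough regularity in $t$. No finite set of vectors has this property. Both of our constructions use a short interval around
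$$t_0=\pi/\log2,\qquad\text{where }[2](t_0)=-1.$$

\subsection{An index argument in three dimensions}

The matrix in \eqref{system} is symmetric, which suggests that there are as many equations as unknowns. But the vectors in Theorem \ref{space} are invariant under a rotation of order three, and the system splits according to the characters of this rotation. The block belonging to a non-real character is not symmetric. After taking differences of rows, it becomes a small perturbation of a Toeplitz operator, and it has Fredholm index one. This gives a null vector that persists when $t$ is varied. The idea that a matrix with a transposition symmetry can contain blocks of opposite non-zero indices was suggested by work on non-Hermitian lattice models \citep{OKSS20}.

\subsection{Successive corrections in the plane}

In the plane, we use pairs of perpendicular vectors, as Proposition \ref{necessary}(c) suggests. The matrix entry of such a pair is $[0]=0$. We temporarily replace it by a function $E(t)$, called a label, chosen so that the finite matrix is singular on the whole interval. We then restore the true entry and add two nearby perpendicular pairs, whose labels $E_-$ and $E_+$ reproduce the effect of $E$. Near $t_0$, this requires $E_-+E_+\approx9E$, and each new pair receives about one third of the weight of the old one. So the total weight of the labelled pairs decreases by a factor of about $2/3$ in each round.

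The difficulty is to keep the labels small in spite of the factor $9$. We measure a label $\sum_ka_ke^{i\omega_kt}$ by $\sum_k|a_k|^{1/8}$. Multiplication by $9$ increases this quantity only by the factor $9^{1/8}<1.32$, which can be offset by dividing the terms between the two new labels. This fails only when a single term is large. Such a term is produced by a bounded number of unlabelled pairs, one of which is slightly off a right angle. In the limit, no label is left, and we obtain a solution of \eqref{system}.

\section{Large sample behaviour of the pBF test}

Consider two samples of size $n$, with empirical distributions $\hat F_n$ and $\hat G_n$. The pBF test of level $\alpha\in(0,1)$ rejects $H_0:F=G$ when $\zeta_\phi(\hat F_n,\hat G_n)$ exceeds the $(1-\alpha)$-quantile of its permutation distribution. A zero value of the population criterion does not by itself determine the power, since the statistic and the cut-off are then of the same order. The next theorem gives the limit.

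\begin{thm}\label{power}
Let $(F,G)$ be a blind pair on $\Hs$. Suppose that $\phi(\langle x,y\rangle^2)\le L(x)+L(y)$ for all $x,y$, where $L\geq0$ and $\int L^2d\nu<\infty$. Then the power of the level $\alpha$ pBF test converges to $\alpha$ as the common sample size $n$ grows to infinity.
\end{thm}

For bounded $\phi$, we can take $L$ constant. For $\phi(z)=\log(1+z)$, we can take $L(x)=\log(1+\|x\|^2)$.

\begin{cor}
For equal sample sizes, the limiting power of the pBF-exp test is $\alpha$ against the alternatives in Theorems \ref{plane} and \ref{space}. The same is true of the pBF-log test against the alternative in Theorem \ref{space}.
\end{cor}

\begin{rem}
If $(F,G)$ is blind, so is $(\nu,(1-\tau)\nu+\tau F)$ for $0<\tau\le1$, and $dF/d\nu\le2$. Hence, in the settings of this corollary, there are contaminations satisfying assumption (A1) of \citet{Ban23} that go undetected even when their proportion stays fixed.
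\end{rem}

\section{Discussion and conclusion}

We have shown that directions drawn from the pooled distribution can miss the difference between two mutually singular distributions in every dimension greater than one. So the failure is not caused by the infinite dimensionality of functional data. It already occurs for random curves spanned by two fixed functions. In practice, the characterization property is easy to restore. By Proposition \ref{necessary}(a), it is enough to apply the bounded injective map $x\mapsto x/\sqrt{1+\|x\|^2}$ to the observations first, and this keeps the unitary invariance of the criterion.

Our examples have two limitations. First, they are concentrated on countably many lines, and we do not know whether a blind pair on $\R^d$ can have Lebesgue densities. Second, they have $\E\|X\|^p=\infty$ for all $p>0$. Indeed, their radial Mellin transforms vanish on intervals, which would be impossible if these transforms extended analytically to a strip. We leave open whether a blind pair on $\R^d$ can have a finite mean, which is the case relevant to the pBF-L2 test.

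\appendix
\section*{Appendix}

\begin{proof}[\bf Proof of Proposition \ref{necessary}]
Let $\mu=F-G$.

(a) If the support is bounded, then for each $k\geq1$,
$$\Big\|\int x^{\otimes k}d\mu(x)\Big\|^2=\iint\langle x,y\rangle^k\,d\mu(y)\,d\mu(x)=0.$$
So, for every $f\in\Hs$, the compactly supported laws $F^f$ and $G^f$ have the same moments. This gives $F=G$.

For the other parts, let $\psi(s)=\sgn(s)^e|s|^{it}$ with $e\in\{0,1\}$ and $\psi(0)=0$. Then $\int\psi(\langle x,y\rangle)d\mu(y)=0$ for all $x$ on the lines of $\mathcal D$. By Fourier uniqueness in $\log|s|$, a finite signed measure on $\R\setminus\{0\}$ is zero if it annihilates $\psi$ for both $e$ and a dense set of $t$. Since $\mu$ has total mass zero, we get a contradiction once we show that it vanishes off the origin.

(b) Suppose that $\mathcal D$ consists of finitely many lines, spanned by unit vectors $v_j$. Put $c_j(t)=\int_{\R v_j}\psi(\langle y,v_j\rangle)d\mu(y)$. Then $\sum_j\psi(\langle v_k,v_j\rangle)c_j(t)=0$ for each $k$. The determinant of this system is an entire function of $z=it$, and it tends to $1$ as $z\to+\infty$. Hence all $c_j(t)$ vanish outside a discrete set of $t$, and $\mu$ vanishes off the origin.

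(c) After a rotation, suppose that the first axis is an accumulation point of $\mathcal D$ and that the second axis is not in $\mathcal D$. Then $y_2/y_1$ is bounded on $\supp\nu\setminus\{0\}$. Let $\mu_\psi$ be the image of $\psi(y_1)d\mu(y)$ under $y\mapsto y_2/y_1$. The function $\tau\mapsto\int(1+\tau s)^{it}d\mu_\psi(s)$ is analytic near $0$, and its zeros accumulate at $0$. So $\binom{it}{k}\int s^kd\mu_\psi(s)=0$ for all $k\geq0$. For $t\neq0$, the binomial coefficients are non-zero, and hence $\mu_\psi=0$. Applying Fourier uniqueness on each set $\{y:y_2/y_1\in B\}$, with $B$ Borel, we see that $\mu$ vanishes off the origin.
\end{proof}

\begin{proof}[\bf Proof of Proposition \ref{mellin}]
The Fourier transform of $\re g_j$ equals $\hat g_j/2$ on $(0,\infty)$. So some $\re g_j$ is non-zero, and $\mu\ne0$ because the lines meet only at the origin. As $\mu$ is odd, its positive and negative parts are reflections of each other. In particular, they have the same mass.

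Fix $k$ and put $\gamma_j=\langle v_k,v_j\rangle$. The image of $\mu$ under $\langle\cdot,v_k\rangle$ is
$$\int(\delta_{e^s}-\delta_{-e^s})\re p(s)\,ds,\qquad\text{where }p(s)=\sum_{j:\gamma_j\neq0}\sgn(\gamma_j)\,g_j(s-\log|\gamma_j|).$$
By \eqref{system}, $\hat p=0$. Thus the closed set $\{f:F^f=G^f\}$ contains all the lines $\R v_k$, and therefore it contains $\supp\nu$.
\end{proof}

We need three lemmas for Theorem \ref{plane}. Let $I=[t_0-h,t_0+h]$, where $0<h<1$ will be chosen later. Let $\A$ be the set of functions on $I$ of the form $f(t)=\sum_ka_ke^{i\omega_kt}$, with $a_k\in\mathbb C$, $\omega_k\in\R$ and $\sum_k|a_k|^{1/8}<\infty$. Let $\nn f$ be the infimum of this sum over all representations of $f$ on $I$.

\begin{lemmaA}\label{algebra}
(a) $\A$ is a commutative algebra with unit, and it is complete in the metric $\nn{f-g}$. For $f,g\in\A$ and $a\in\mathbb C$,
$$\nn{f+g}\le\nn f+\nn g,\qquad\nn{fg}\le\nn f\nn g,\qquad\nn{af}=|a|^{1/8}\nn f,$$
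and $\sup_I|f|\le\inf\sum_k|a_k|\le\nn f^8$. Multiplication by $[s]$ is an isometry for every $s\ne0$.

(b) For fixed $h$, $\nn{[s']-[s]}\to0$ as $s'/s\to1$. As $h\to0$, $\nn{[s]-[s](t_0)}\to0$ uniformly for $s$ in compact subsets of $(0,\infty)$.
\end{lemmaA}

\begin{proof}[\bf Proof]
Part (a) follows by concatenating and multiplying representations, and from $\sum|a_k|\le(\sum|a_k|^{1/8})^8$. For (b), fix a smooth function $\kappa$ that is supported in $(-\pi,\pi)$ and equals $1$ on $[-1,1]$. If $|\omega|h\le1$, the $k$th Fourier coefficient of $\kappa(x)(e^{i\omega hx}-1)$ is at most $C|\omega|h(1+|k|)^{-9}$ in modulus. Putting $x=(t-t_0)/h$, we get
$$\nn{e^{i\omega(t-t_0)}-1}\le C'(|\omega|h)^{1/8}$$
with an absolute constant $C'$. Both claims follow.
\end{proof}

In particular, Neumann series and the contraction principle can be used in $\A$ and for matrices over $\A$. For instance, $\nn{(1-f)^{-1}}\le(1-\nn f)^{-1}$ when $\nn f<1$, and the invertible elements form an open set. In the next two lemmas and the proof that follows them, $O(1)$ and $o(1)$ refer to $\nn\cdot$ as a parameter $\epsilon$ tends to $0$. For matrices, they are meant entrywise.

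A \emph{system} is a finite family of pairs of vectors
$$x_j=(1,a_j),\qquad y_j=(-b_j,1),\qquad a_j,b_j\in(-1,1),$$
where the sets $\{a_j,b_j\}$ are pairwise disjoint. These vectors are pairwise linearly independent, and
$$\langle x_j,x_k\rangle=1+a_ja_k,\qquad\langle y_j,y_k\rangle=1+b_jb_k,\qquad\langle x_j,y_k\rangle=a_j-b_k.$$
Each pair is either \emph{closed} or \emph{open}. An open pair has $a_j=b_j$, called its position, and it carries a \emph{label} $E_j\in\A$.

The matrix $M$ of a system is the symmetric matrix over $\A$ whose indices are the vectors and one extra symbol $\bullet$. We put $M(v,w)=[\langle v,w\rangle]$, except that $M(x_j,y_j)=M(y_j,x_j)=E_j$ for an open pair. We also put $M(\bullet,x_j)=1$ and $M(\bullet,y_j)=M(\bullet,\bullet)=0$. An open pair with label $0$ can be closed without changing $M$.

If $M$ is invertible, let $c$ be the column of $M^{-1}$ with index $\bullet$. We call $c_v$ the \emph{weight} of the vector $v$, and $\theta=c_\bullet$ the \emph{defect}. The system is \emph{exact} if $M$ is invertible and $\theta=0$. In that case,
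\begin{equation}\label{exact}
\sum_wM(v,w)c_w=0\quad\text{for every vector }v,\qquad\text{and}\qquad\sum_jc_{x_j}=1,
\end{equation}
where $w$ runs over the vectors.

\begin{lemmaA}\label{correct}
Consider systems with a fixed number of pairs, indexed by $\epsilon$, such that $M^{-1}=O(1)$ and $\theta=o(1)$. Suppose that an open pair $(x,y)$ satisfies $(c_xc_y)^{-1}=O(1)$. For small $\epsilon$, the system can be made exact by an $o(1)$ change in the label of this pair. Every weight changes by $o(1)$.
\end{lemmaA}

\begin{proof}[\bf Proof]
Adding $\xi$ to the label replaces $M$ by $M+\xi J$, where $J$ has ones at $(x,y)$ and $(y,x)$ and zeros elsewhere. By the resolvent identity, the new defect is
$$\theta-2c_xc_y\,\xi+\xi^2R(\xi),\qquad R(\xi)=c^\top J(M+\xi J)^{-1}Jc.$$
The function $R$ is bounded and Lipschitz on a fixed ball around $0$, uniformly in $\epsilon$. So, for small $\epsilon$, the map $\xi\mapsto(\theta+\xi^2R(\xi))/(2c_xc_y)$ is a contraction of the closed ball of radius $2\nn{\theta/(2c_xc_y)}$ into itself. Its fixed point is $o(1)$ and makes the defect zero. Finally, $(M+\xi J)^{-1}=M^{-1}+o(1)$.
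\end{proof}

We refer to this operation as \emph{correcting at} $(x,y)$. For $0<r\le1$, define
$$\sigma_r=1+[r]-[1+r].$$

\begin{lemmaA}\label{split}
Fix an exact system and an open pair $(x,y)$ with position $a$ and label $E$. Let $r\in(0,1]$ and $E_-,E_+\in\A$, all of which may depend on $\epsilon>0$. Put $u=[\epsilon]$, $\rho=[r]$ and $\Delta=\sigma_r^2+u^{-2}E_-E_+$. Assume that $E_\pm=O(1)$, $\Delta^{-1}=O(1)$ and
\begin{equation}\label{rule}
E\Delta=\rho^2E_-+E_+.
\end{equation}
Close $(x,y)$, and add open pairs $(x_-,y_-)$ and $(x_+,y_+)$ with positions $a-\epsilon$ and $a+\epsilon r$ and labels $E_-$ and $E_+$. Then the new system has $M^{-1}=O(1)$ and $\theta=o(1)$. Up to $o(1)$, the new weights of $y_-$, $y_+$ and $y$ are the old weight of $y$ multiplied by
$$m_-=\frac{\sigma_r\rho+E_+/u}{\Delta},\qquad m_+=\frac{\sigma_r-\rho E_-/u}{\Delta}\qquad\text{and}\qquad1-m_--m_+.$$
The same holds for $x_-$, $x_+$ and $x$, with $u$ replaced by $-u$. All other weights change by $o(1)$. These conclusions remain true if the entries of the new matrix are perturbed by $o(1)$.
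\end{lemmaA}

\begin{proof}[\bf Proof]
In the new matrix, subtract the row of $x$ from the rows of $x_\pm$ and the row of $y$ from the rows of $y_\pm$. Do the same for the columns. In the corresponding coordinates, the unknown at $x$ is the sum of the weights of $x_-,x,x_+$, and likewise for $y$. The other unknowns are unchanged.

Apart from $\langle x,y\rangle$, the inner products of $x$ and $y$ with the old vectors are non-zero. So, by Lemma \ref{algebra}(b), the four new rows are $o(1)$ except in the following blocks. With the column vector $p=(u,-u\rho)^\top$, the rows $(x_-,x_+)$ have $-p$ in the column $y$, and
$$H=\begin{pmatrix}E_-&u\sigma_r\\-u\sigma_r&E_+\end{pmatrix}$$
in the columns $(y_-,y_+)$. The rows $(y_-,y_+)$ have $p$ in the column $x$, and $H^\top$ in the columns $(x_-,x_+)$. For example, the upper right entry of $H$ is $[-\epsilon(1+r)]-[-\epsilon]-[-\epsilon r]=u\sigma_r$. The block of the old indices is the old matrix with $E$ replaced by $0$.

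First drop the $o(1)$ terms. Since $\det H=u^2\Delta$, we have $H^{-1}=O(1)$, and we can eliminate the four new unknowns. Those at $(y_-,y_+)$ equal $H^{-1}p=(m_-,m_+)^\top$ times the unknown at $y$. Those at $(x_-,x_+)$ equal $-(H^\top)^{-1}p$ times the unknown at $x$, and this is the same vector with $u$ replaced by $-u$. The elimination changes only the entries $(x,y)$ and $(y,x)$ of the old block. They become
$$p^\top H^{-1}p=(\rho^2E_-+E_+)/\Delta=E.$$
So the Schur complement is exactly the old matrix. This gives an inverse that is $O(1)$, zero defect and the stated weights. Restoring the dropped terms, or making any other $o(1)$ perturbation, changes the inverse by $o(1)$.
\end{proof}

We refer to this operation as \emph{splitting} $(x,y)$ with the parameters $(r,E_-,E_+)$.

\begin{proof}[\bf Proof of Theorem \ref{plane}]
\emph{Step 1: constants.} We have $\sigma_1(t_0)=3$ and $|\sigma_r(t_0)|\le3$. As $r\to0$,
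$$\sigma_r(t_0)=r^{it_0}-it_0r+O(r^2).$$
So there is an $r_0>0$ such that $r\mapsto|\sigma_r(t_0)|^2$ maps $[r_0,1]$ onto $[3,9]$. Taking a small $r_1$ with $r_1^{it_0}=i$, we also have $0<|\sigma_{r_1}(t_0)|<1$. We choose $\delta\in(0,0.1)$, then an integer $l_0$, and then $h$, so that the following conditions hold.
\begin{itemize}
\item[(C1)] For $r\in[r_0,1]\cup\{r_1\}$, the elements $\sigma_r$ have uniformly bounded inverses in $\A$. Also, $\nn{\sigma_{r_1}^2}<1$ and $\nn{\sigma_1^2-9}<0.02$.
\item[(C2)] If $r=1$ and $\nn{E_\pm}\le2\delta$, then for every $\epsilon$ and both signs of $u$, we have $\nn{\Delta^{-1}}\le1$ and $\nn{m_\pm-1/3}<0.02$.
\item[(C3)] If $\omega\in\R$ and $a\in\mathbb C$ with $0.4\delta\le|a|^{1/8}\le1.32\delta$, there exist $r\in[r_0,1]$, $l\in\{1,\ldots,l_0\}$ and $\lambda>0$ such that $\nn{\sigma_r^{-2l}[\lambda]-ae^{i\omega t}}<0.02\delta$.
\end{itemize}
Condition (C1) holds for small $h$ by Lemma \ref{algebra}. In (C2), $\Delta^{-1}$ and $m_\pm$ are rational expressions in $(\sigma_1,E_-/u,E_+/u)$ with the values $1/9$ and $1/3$ at $(3,0,0)$. So (C2) holds once $\delta$ and $\nn{\sigma_1-3}$ are smaller than an absolute constant.

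For (C3), note that $|a|<1/3$ and that the intervals $[3^l,9^l]$, $l\geq1$, cover $[3,\infty)$. So $a=\sigma_r(t_0)^{-2l}e^{i\vartheta}$ for some $r\in[r_0,1]$, $|\vartheta|\le\pi$ and $l\le l_0$, where $l_0$ depends only on $\delta$. With $\lambda=\exp(\omega+\vartheta/t_0)$, the quantity in (C3) equals
$$\nn{\sigma_r^{-2l}e^{i\vartheta t/t_0}-\sigma_r(t_0)^{-2l}e^{i\vartheta}}.$$
It does not depend on $\omega$, and by Lemma \ref{algebra} it tends to $0$ with $h$, uniformly in $r$, $l$ and $\vartheta$. From now on, $h$ is fixed.

\medskip
\emph{Step 2: the initial system.} Take one open pair with position $0$ and label $1$. In the order $x,y,\bullet$, its matrix is
$$\begin{pmatrix}1&1&1\\1&1&0\\1&0&0\end{pmatrix}.$$
This system is exact, with weights $1$ and $-1$.

Suppose that an exact system has a single open pair, with label $E$ and invertible weights. Split it with the parameters $(r_1,0,\sigma_{r_1}^2E)$ and close $(x_-,y_-)$. Here $m_+=\sigma_{r_1}^{-1}$, so we can correct at $(x_+,y_+)$. We get a system of the same kind, with the label $\sigma_{r_1}^2E+o(1)$. By (C1), after finitely many repetitions the label satisfies $\nn E<\delta$. Let $C_0$ be larger than $\nn{c_v}$ for both vectors $v$ of this last open pair.

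We say that an open pair is \emph{$n$-good} if its label satisfies $\nn E<\delta$, and its two weights are invertible and satisfy $\nn{c_v}<C_0(0.9)^n$. This property is preserved by small changes in the label and the weights. We now have an exact system whose only open pair is $0$-good.

\medskip
\emph{Step 3: removing a label.} We prove the following.

\textbf{Claim:} In an exact system, we can close an $n$-good pair and add at most $2l_0+4$ pairs, so that the new system is exact and has these properties.
\begin{itemize}
\item[(i)] At most two of the added pairs are open, and these are $(n+1)$-good.
\item[(ii)] The weights of the given pair and of the added pairs satisfy $\nn{c_v}<C_1(0.9)^n$, where $C_1$ does not depend on $n$ or on the system.
\item[(iii)] All other labels are unchanged, and all other weights change as little as we please.
\end{itemize}

Let $E$ be the given label. As $9^{1/8}<1.32$, we can write $9E=\sum_ka_ke^{i\omega_kt}$ with $\sum_k|a_k|^{1/8}<1.32\delta$. We define $E_+$ in one of two ways.

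\emph{Case A: $|a_k|^{1/8}<0.4\delta$ for all $k$.} Let $E_+$ be the first partial sum of this series for which the corresponding sum of the $|a_k|^{1/8}$ is at least $0.4\delta$. If there is none, let $E_+=0$. Then $\nn{E_+}<0.8\delta$ and $\nn{9E-E_+}<0.92\delta$.

\emph{Case B: $|a_k|^{1/8}\geq0.4\delta$ for some $k$.} Let $E_+=\sigma_r^{-2l}[\lambda]$ be the approximation to this term given by (C3). Then $\nn{E_+}<1.34\delta$ and $\nn{9E-E_+}<0.94\delta$.

In both cases, put
$$E_-=\frac{\sigma_1^2E-E_+}{1-u^{-2}EE_+},\qquad\text{so that}\qquad\nn{E_-}\le\frac{0.96\,\delta}{1-1.34\,\delta^2}<0.98\,\delta$$
for every $\epsilon$. The parameters $(1,E_-,E_+)$ satisfy \eqref{rule}, and we split the given pair with them. By (C2), $\nn{m_\pm}<3^{-1/8}+0.02<0.895$ and $\nn{3m_\pm-1}<0.03$. So the weights of the two new pairs have inverses that are $O(1)$, and we can correct at $(x_-,y_-)$. For small $\epsilon$, the system is exact and $(x_-,y_-)$ is $(n+1)$-good. In Case A, so is $(x_+,y_+)$, and no further step is needed.

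In Case B, fix this $\epsilon$ and call $(x_-,y_-)$ the reserved pair. It remains to remove the label $\sigma_r^{-2l}[\lambda]$. We do this by $l+1$ further splittings, each with its own small $\epsilon$, and each followed by a correction at the reserved pair. These corrections are possible because the weights of the reserved pair are invertible and change only by $o(1)$. They do not affect any other label.

For $j=l,l-1,\ldots,1$, split the pair labelled $\sigma_r^{-2j}[\lambda]$ with the parameters $(r,0,\sigma_r^{-2(j-1)}[\lambda])$, and close the new pair with label $0$. This leaves a pair labelled $[\lambda]$, at a position $a$, say. Split it with the parameters $(\epsilon^2,0,\sigma_{\epsilon^2}^2[\lambda])$. This is allowed, since $\sigma_{\epsilon^2}=[\epsilon^2]+o(1)$. Close the new pair with label $0$. The other new pair has position $a+\epsilon^3$ and label $[\lambda\epsilon^4]+o(1)$. Replace it by the \emph{closed} pair with
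$$a_+=a+\epsilon^3,\qquad b_+=a+\epsilon^3-\lambda\epsilon^4.$$
The true entry of this pair is $[a_+-b_+]=[\lambda\epsilon^4]$. Every other inner product involving the displaced vector is multiplied by $1+O(\epsilon)$. So the replacement changes the matrix by $o(1)$, as permitted in Lemma \ref{split}. We then make the last correction.

If the successive values of $\epsilon$ are small enough, the reserved pair stays $(n+1)$-good and (iii) holds. We have used at most $l_0+2$ splittings. In each of them, $\nn{m_\pm}$ is bounded by a constant that depends only on the choices in Step 1, because multiplication by $[\lambda]$, $u$ or $\rho$ is an isometry. This gives (ii) and proves the claim.

\medskip
\emph{Step 4: the limit.} Starting from the system of Step 2, we proceed in rounds $n=0,1,2,\ldots$. At the start of round $n$, there are at most $2^n$ open pairs, and all of them are $n$-good. We apply the claim to each of these in turn. At the $k$th application overall, we make the changes in (iii) smaller than $2^{-k}$. We also make them so small that the other open pairs stay good and the finitely many strict bounds (ii) obtained earlier remain valid.

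Let $\mathcal V$ be the set of all vectors that occur in these systems. Each $v\in\mathcal V$ eventually belongs to a closed pair, and its weight converges to some $c_v\in\A$. At most $(4l_0+10)2^n$ vectors are closed in round $n$. At the end of every round in which such a vector is present, its weight satisfies $\nn\cdot\le\max(C_0,C_1)(0.9)^n$. Since $2(0.9)^8<1$, the eighth powers of these bounds are summable over $\mathcal V$; the finitely many vectors closed in Step 2 do not matter here.

Hence $\sum_v\nn{c_v}^8<\infty$, and by Lemma \ref{algebra}(a) we can use dominated convergence in \eqref{exact}. The row of a vector in a closed pair contains no label. So, on $I$,
$$\sum_{w\in\mathcal V}[\langle v,w\rangle]\,c_w=0\quad\text{for every }v\in\mathcal V,\qquad\text{and}\qquad\sum_jc_{x_j}=1.$$

Finally, let $g\neq0$ be a Schwartz function with $\hat g$ supported in $I$. For each $v$, write $c_v=\sum_ka_ke^{i\omega_kt}$ with $\sum_k|a_k|\le2\nn{c_v}^8$, and put $g_v(s)=\sum_ka_kg(s-\omega_k)$. Then $\hat g_v$ equals $\hat gc_v$ on $I$ and vanishes elsewhere, and $\sum_v\|g_v\|_{L_1}<\infty$. The $g_v$ are not all zero, since $\sum_jg_{x_j}=g$. Proposition \ref{mellin} completes the proof.
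\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{space}]
Let $v_n=(1,\epsilon^n,2\epsilon^n)$, $\Pi(x_1,x_2,x_3)=(x_3,x_1,x_2)$ and $\beta=e^{-2\pi i/3}$. The vectors $\Pi^jv_n$, for $j=0,1,2$ and $n\geq1$, are pairwise linearly independent and have positive inner products. For complex $z$, define
\begin{align*}
K(m,n)&=\sum_{j=0}^2\beta^j\langle v_m,\Pi^jv_n\rangle^z\\
&=(1+5\epsilon^{m+n})^z+\beta(\epsilon^m+2\epsilon^n+2\epsilon^{m+n})^z+\bar\beta(2\epsilon^m+\epsilon^n+2\epsilon^{m+n})^z.
\end{align*}
We first find a null vector of $K$ in $\ell_1$ that is holomorphic in $z$ near $z_0=it_0$.

Put $u=\epsilon^z$, $P=\beta+\bar\beta2^z$, $Q=\beta2^z+\bar\beta$ and $D=-3^z$. The leading part of $K$ is
$$K^0(m,n)=\begin{cases}1+u^mP,&n>m,\\1+u^mD,&n=m,\\1+u^nQ,&n<m.\end{cases}$$
Indeed, replacing the last two bases in $K(m,n)$ by their leading terms makes a relative error $O(\epsilon^{\max(1,|m-n|)})$, and the first base is $1+O(\epsilon^{m+n})$. For $|z-z_0|\le1/2$, we have $|u|^{-1}\le\epsilon^{-1/2}$. So $R(m,n)=u^{-m}\{K(m,n)-K^0(m,n)\}$ satisfies
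$$|R(m,n)|\le C\epsilon^{\max(1,|m-n|)/2}$$
with an absolute constant $C$. Thus $R$ is a holomorphic family of operators on $\ell_1$, with norm $O(\sqrt\epsilon)$.

For $S=(S_n)_{n\geq1}\in\ell_1$, put $c_n=S_n-S_{n+1}$, and define
$$\Lambda(z)S=\Big(S_1,\ (Kc)_1,\ \big(u^{-m}\{(Kc)_{m+1}-(Kc)_m\}\big)_{m\geq1}\Big).$$
Define $\Lambda^0(z)$ in the same way from $K^0$. We have
$$(K^0c)_m=S_1+u^m(PS_{m+1}+Dc_m)+Q\sum_{n<m}u^nc_n,$$
and hence
$$u^{-m}\{(K^0c)_{m+1}-(K^0c)_m\}=(Q-D)S_m+\{(1+u)D-P-Q\}S_{m+1}+u(P-D)S_{m+2}.$$
Also,
$$(\Lambda-\Lambda^0)S=\Big(0,\ u(Rc)_1,\ \big(u(Rc)_{m+1}-(Rc)_m\big)_{m\geq1}\Big).$$
So $\Lambda(z)$ is a holomorphic family of bounded operators on $\ell_1$, and $\|\Lambda(z_0)-\Lambda^0(z_0)\|=O(\sqrt\epsilon)$.

At $z_0$, we have $2^{z_0}=-1$, and $u=-1$ because $q$ is odd. So $P=-Q=-i\sqrt3$. With $\gamma=3^{z_0}$, we get
$$\Lambda^0(z_0)S=\Big(S_1,\ (1+\gamma)S_1-(P+\gamma)S_2,\ \big(-(P-\gamma)S_m-(P+\gamma)S_{m+2}\big)_{m\geq1}\Big).$$
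Since $1<\log_23<2$, the number $\gamma=e^{i\pi\log_23}$ has negative imaginary part. Therefore $|P-\gamma|<|P+\gamma|$. Solving for $S_1,S_2,S_3,\ldots$ in turn and summing a geometric series, we see that $\Lambda^0(z_0)$ is invertible on $\ell_1$. This operator does not depend on $\epsilon$. So $\Lambda(z_0)$ is invertible for all large odd $q$.

Fix such a $q$. For $z$ in a disc around $z_0$, put $S(z)=\Lambda(z)^{-1}(1,0,0,\ldots)$. The corresponding $c(z)$ is holomorphic with values in $\ell_1$, and it satisfies $Kc(z)=0$ and $\sum_nc_n(z)=1$.

Let $\chi\neq0$ be a smooth function supported in a sufficiently short interval around $t_0$, and define $g_n$ by $\hat g_n(t)=\chi(t)c_n(it)$. Integration by parts gives $\sum_n|g_n(s)|\le C_k(1+|s|)^{-k}$ for every $k$. Assign the function $\beta^jg_n$ to the vector $\Pi^jv_n$. At the vector $\Pi^lv_m$, the left side of \eqref{system} is $\beta^l\chi(t)(Kc(it))_m=0$. So Proposition \ref{mellin} applies. The logarithmic moments are finite because of the decay of $\sum_n|g_n|$ and the boundedness of the $v_n$.
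\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{power}]
By the theorem of \citet{Sch38}, there is a continuous map $\psi$ from $\R$ into a separable Hilbert space $\mathcal K$ with $\psi(0)=0$ and $\|\psi(a)-\psi(b)\|^2=2\phi(|a-b|^2)$. Then $T_\phi(\mathcal L_1,\mathcal L_2)=\|\E\psi(U)-\E\psi(V)\|^2$. The map $\psi$ is injective, since $\phi>0$ on $(0,\infty)$.

Let $\Psi(x)\in L_2(\nu;\mathcal K)$ be the function $f\mapsto\psi(\langle x,f\rangle)$. As the pair is blind, $\E\Psi(X)$ and $\E\Psi(Y)$ agree at every point of $\supp\nu$. Denote this common function by $\bar\Psi$. Let $Z_1,\ldots,Z_N$ be the pooled sample, where $N=2n$, let $\nu_k\in\{F,G\}$ be the law of $Z_k$, and put $\xi_i=\Psi(Z_i)-\bar\Psi$.

An allocation to two groups is a vector $s\in\{-1,1\}^N$ with $\sum_is_i=0$. Put $W_s=n^{-1/2}\sum_is_i\xi_i$. The statistic $\hat\zeta_s$ for this allocation satisfies $n\hat\zeta_s=N^{-1}\sum_k\|W_s(Z_k)\|^2$. Since $N^{-1}\sum_k\nu_k=\nu$,
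$$n\hat\zeta_s-\|W_s\|^2_{L_2(\nu;\mathcal K)}=\frac1{nN}\sum_{i,j,k}s_is_j\eta_{ijk},$$
where
$$\eta_{ijk}=\langle\xi_i(Z_k),\xi_j(Z_k)\rangle-\int\langle\xi_i(f),\xi_j(f)\rangle\,d\nu_k(f).$$
We have $|\eta_{ijk}|\le C\{1+L(Z_i)+L(Z_j)+L(Z_k)\}$, so these variables have uniformly bounded second moments. If an index occurs exactly once in $(i,j,k)$, integrating $\eta_{ijk}$ over the corresponding observation gives zero. Hence $\E\,\eta_{ijk}\eta_{i'j'k'}=0$ unless each of the six indices is repeated, which leaves $O(N^3)$ terms. Therefore, uniformly in $s$,
\begin{equation}\label{remainder}
\E\big(n\hat\zeta_s-\|W_s\|^2\big)^2=O(1/N).
\end{equation}
This bound applies both to the true allocation and to an independent uniformly random one.

Let $\Sigma_F$ and $\Sigma_G$ be the covariance operators of $\Psi(X)$ and $\Psi(Y)$. For the true allocation, the central limit theorem in Hilbert space shows that $W_s$ converges in distribution to a centred Gaussian element $W$ with covariance $\Sigma_F+\Sigma_G$.

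For the random allocation, we use Theorem 3.7.1 of \citet{VW96}. For equal sample sizes, it states the following. Suppose that a class of functions is Donsker and has bounded means under both $F$ and $G$. Let $\tilde P_n$ and $H_N$ be the empirical measures of the first permuted group and of the pooled sample. Then, conditionally on the data, $\sqrt n(\tilde P_n-H_N)$ converges weakly in probability to $2^{-1/2}$ times the $\nu$-Brownian bridge. The class $\{\langle\Psi(\cdot),e\rangle:\|e\|\le1\}$ meets these conditions by the same central limit theorem. Since $W_s=2\sqrt n(\tilde P_n-H_N)\Psi$, the conditional limit has twice the covariance of $\Psi$ under $\nu$. This is again $\Sigma_F+\Sigma_G$, because the two means coincide.

We have $W\neq0$. Otherwise $\Psi(Z)=\Psi(Z')$ almost surely for independent $Z,Z'\sim\nu$. Then $Z-Z'$ would be orthogonal to $\supp\nu$, so $Z=Z'$, and $F=G$ would be a point mass. Thus $\|W\|^2$ is a non-trivial combination of independent $\chi^2_1$ variables with non-negative coefficients. Its distribution function is continuous, and strictly increasing on $(0,\infty)$.

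By \eqref{remainder}, $n$ times the permutation cut-off converges in probability to the $(1-\alpha)$-quantile of $\|W\|^2$, and $n$ times the observed statistic converges in distribution to $\|W\|^2$. So the probability of rejection converges to $\alpha$.
\end{proof}

\end{document}
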